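# Saturated and Nearly Saturated Route Experiments That Asymptotically Match the Full Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Travel costs between $m$ delivery zones can be learned by driving test routes and recording their total costs. Under the symmetric additive edge-cost model, at least $d=\binom{m-1}{2}$ routes are needed to make the cost of every route estimable. The benchmark for precision is the full design of all $(m-1)!/2$ Hamiltonian circuits. It is shown that the minimum size and the benchmark precision are asymptotically compatible. For every large $m$, there is a design with $d+O(m^{1.525})$ runs whose moment matrix is within a factor $1\pm o(1)$ of that of the full design, in the Loewner order. For all $m$ outside a set of density zero, exactly $d$ runs suffice. These designs are found in randomized polynomial time, and their $A$-, $D$-, $E$- and $G$-efficiencies all tend to one. For independent priors with equal variances, the optimal Bayesian $D$-value is also determined asymptotically at every run size. Finally, a saturated design that matches the full design exactly yields a biplane, and is impossible for infinitely many $m$.

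## 1 Introduction

A carrier that introduces a new delivery technology, such as drones launched from a truck, has little data on what its routes cost. It can collect data by driving trial routes, but each trial occupies a vehicle for a whole tour and may yield only one noisy total. The central design question is how few trials are enough, and how much precision per trial is lost by using so few.

Rios and Xu (2024) posed this question as an optimal design problem on the Hamiltonian circuits of a complete graph. Adapting the order-of-addition theory of Peng et al. (2019), they showed that the full design is optimal for concave criteria that are invariant under relabelling the zones. They computed its moment matrix, gave a recursion for optimal half fractions, and identified smaller fractions as the route to larger networks. For small budgets they used local search. With $\binom m2+1$ runs, their better algorithm had median Bayesian $D$-efficiencies of $0.963$, $0.919$ and $0.875$ for $m=6,8,10$. Zheng and Rios (2024) studied similar searches for a directed model.

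General design theory leaves a gap at these run sizes. The $4$-wise uniform permutations of Kuperberg et al. (2017) give exactly optimal designs of polynomial size, but that size is at least of order $m^4$. In dimension $d$, spectral sparsification (Batson et al., 2012) and the rounding method of Allen-Zhu et al. (2021) reach accuracy $\varepsilon$ with order $d/\varepsilon^2$ points. For the $D$-criterion alone, order $d/\varepsilon$ points suffice (Madan et al., 2019), and the rounding guarantee at $d$ points is $1/e$ (Singh and Xie, 2020). None of these results gives efficiency tending to one with a bounded number of runs per parameter.

This paper shows that asymptotically one run per estimable parameter is enough, for all the usual criteria at once. For almost all $m$, the design can be exactly saturated. Driving $\binom{m-1}{2}$ routes once each then estimates the cost of any given route with asymptotically the same variance as driving that route itself.

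The closest precedent in method is the work of Alexeev et al. (2025). Improving on Dong and Rudelson (2024), they constructed square $\pm1$ matrices with condition number tending to one. They truncate a Hadamard matrix, restore orthogonality, and round the entries independently at random. We borrow this three-step plan, but each step needs a different argument for routes. The exact objects that would replace Hadamard matrices are biplanes, of which only finitely many are known, so we start from affine maps of a finite field. The correction must be nonnegative, because most entries of a row are zero. The rounding must turn every row into a single circuit, so its entries cannot be treated independently.

## 2 Problem Formulation

Let $V$ be a set of $m\ge5$ zones, including the depot, and let $E$ be the set of its $p=\binom m2$ undirected edges. For a Hamiltonian circuit $\mathbf a$, let $x(\mathbf a)\in\{0,1\}^E$ indicate its edges. The observed cost is
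$$y(\mathbf a)=x(\mathbf a)^T\beta+\text{error},\tag{1}$$
where the errors are independent $N(0,\sigma^2)$ variables.

A design $D$ is a list of $n$ circuits, with repetition allowed. It has an $n\times p$ model matrix $X$ and moment matrix $M(D)=X^TX/n$. Under a normal prior with covariance $\sigma^2R^{-1}$, the posterior covariance of $\beta$ is $\sigma^2(X^TX+R)^{-1}$.

Put $d=\binom{m-1}{2}$. A uniformly random circuit contains a given edge with probability $(m-2)/d$. It contains two given adjacent edges with probability $1/d$, and two given disjoint edges with probability $2/d$ (Rios and Xu, 2024). The moment matrix $M_f$ of the full design therefore satisfies
$$dM_f=(m-2)I+2J-T^TT,\tag{2}$$
where $J$ is the matrix of ones and $T$ is the $m\times p$ vertex-edge incidence matrix.

Let $W=\ker T$ be the space of edge weightings that sum to zero at every vertex. It has dimension $p-m=d-1$. Every $x(\mathbf a)$ lies in $\mathcal S=W\oplus\mathbb R\mathbf 1$, so every moment matrix vanishes on $\mathcal S^\perp$. For $\beta=(c/m)\mathbf 1+w$ with $w\in W$,
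$$\beta^TM_f\beta=c^2+\frac{2\|w\|^2}{m-1},\qquad
\beta^TM(D)\beta=c^2+\frac{2c}{n}\mathbf 1^TXw+\frac{\|Xw\|^2}{n}.\tag{3}$$

In particular, $M_f$ has rank $d$. All route costs can be estimable only if $n\ge d$, and a design with $n=d$ is called *saturated*. For $0\le\varepsilon<1$, call $D$ *$\varepsilon$-balanced* if
$$(1-\varepsilon)M_f\preceq M(D)\preceq(1+\varepsilon)M_f .$$
We seek $\varepsilon$-balanced designs with $\varepsilon\to0$ and with $n$ as close to $d$ as possible.

## 3 Proposed Methods

### 3.1 Finding Efficient Designs of Minimum Size

The main result is the following. All proofs are given in the Appendix.

**Theorem 1.**

*(a) For every sufficiently large $m$, there is an $m^{-1/14}$-balanced design with at most $d+4m^{1.525}$ runs.*

*(b) For all but $O(N^{0.64})$ of the integers $m\le N$, there is an $m^{-1/100}$-balanced design with exactly $d$ runs.*

*In both cases the circuits are distinct, and the design can be found in randomized polynomial time.*

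The run size in part (b) cannot be reduced, since a smaller design is singular on $\mathcal S$. Apart from finitely many, the excluded values of $m$ arise from unusually long gaps between primes. The statistical content of balance is given in Corollary 2.

**Corollary 2.** *Let $D$ be an $\varepsilon$-balanced design with $n$ runs, such as a design from Theorem 1.*

*(a) If a criterion $\phi$ on positive semidefinite matrices is nonnegative, concave, Loewner increasing and invariant under relabelling the zones, then $\phi(M(D))\ge(1-\varepsilon)\phi(M(D'))$ for every design $D'$ of any size.*

*(b) For every positive definite $R$,*
$$(1+\varepsilon)^{-1}(nM_f+R)^{-1}\preceq(X^TX+R)^{-1}\preceq(1-\varepsilon)^{-1}(nM_f+R)^{-1}.$$

*(c) For every circuit $\mathbf a$, the least squares estimate of $x(\mathbf a)^T\beta$ has variance at most $\sigma^2d/((1-\varepsilon)n)$.*

Part (a) covers the $A$-, $D$-, $E$- and $G$-criteria on $\mathcal S$, in their usual homogeneous forms. It also covers the Bayesian criterion $|nM+\kappa I|^{1/p}$. Part (b) allows unequal and correlated priors. It compares $D$ with the full design scaled to $n$ runs, which need not itself be optimal for such priors.

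### 3.2 Algorithmic Construction of Balanced Designs

Let $q>m$ be prime, and regard $V$ as a subset of $\mathbb F_q$. Let $G$ be the group of maps $g(u)=au+b$ with slope $a\ne0$. For $g\in G$, define $x(g)\in\mathbb R^E$ by
$$x_{uv}(g)=1[g(u)=v]+1[g(v)=u].$$
Since $x(g)=x(g^{-1})$, only one map from each inverse pair is needed.

These vectors carry equal information in every direction of $W$. However, there are too many of them, and maps of small order consist of many short cycles. Algorithm 1 deals with both problems. It discards some maps and spreads each discarded map thinly over retained ones. A *host* specifies which retained maps receive it.

> **Algorithm 1: Generate a Weighted Model Matrix**
>
> **Inputs:** A prime $q$, the set $V\subset\mathbb F_q$, and a set $H\subseteq\mathbb F_q\setminus V$ of size $t$.
>
> 1. Choose one slope from each pair $\{a,a^{-1}\}$ with $a\neq0,\pm1$. Label $t$ of the chosen slopes of smallest multiplicative order as $a_h$, $h\in H$. Let $\mathcal K$ contain the other $(q-3)/2-t$.
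> 2. Retain all maps with slope in $\mathcal K$. Also retain $\binom{t+2}{2}$ of the translations $u+b$, $1\le b\le(q-1)/2$.
> 3. Discard the other translations in that range, all maps of slope $-1$, and all maps of slope $a_h$, $h\in H$.
> 4. Let the hosts be the pairs of distinct field elements that meet $H$, the loops $\{v,v\}$ for $v\in\mathbb F_q$, and the slopes in $\mathcal K$. Match the discarded maps bijectively to hosts:
>    - assign $u\mapsto a_hu+v$ to $\{h,v\}$ for $v\notin H$;
>    - assign $u\mapsto v-u$ to the loop $\{v,v\}$;
>    - assign the discarded translations to slopes;
>    - assign the $t^2$ maps $u\mapsto a_hu+h'$, $h'\in H$, to the remaining hosts.
> 5. For a retained $g$ with slope $a\in\mathcal K$, let $\Lambda_g$ list the map assigned to $a$ and, for each $u\in\mathbb F_q$ such that $\{u,g(u)\}$ is a host, the map assigned to that host. For a retained translation, let $\Lambda_g$ be empty.
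> 6. Set $s_g=q^{-1/2}\sum_{\rho\in\Lambda_g}x(\rho)$ and $z_g=x(g)+s_g$.
>
> **Return** the matrix $Z$ with rows $z_g$.

The matching in Step 4 exists because
$$t^2+\frac{q-1}{2}-\binom{t+2}{2}=\binom t2+|\mathcal K|\quad\text{and}\quad\binom t2\le t^2 .$$
The number of retained maps is
$$n=q|\mathcal K|+\binom{t+2}{2}=\binom{q-t-1}{2},$$
which equals $d$ when $t=q-m$.

Put
$$\theta=(4t+4)/\sqrt q,\qquad \eta=\sqrt\theta .$$
Each list $\Lambda_g$ has at most $2t+2$ entries, so $s_g$ has total weight at most $\theta$ at any vertex. For a retained $g$, the vector $x(g)$ indicates a graph $C_g$ on $V$ of maximum degree at most two. Let $s'_g$ be $s_g$ with its entries on $C_g$ set to zero. Algorithm 2 converts $z_g$ into a route.

> **Algorithm 2: Round a Row to a Hamiltonian Circuit**
>
> **Inputs:** $C_g$, $s'_g$ and $\eta$.
>
> 1. For each edge $e$, define $\pi_e\in[0,1)$ by $\pi_e/(1-\pi_e)^2=s'_g(e)$. For each vertex $u$, define $\pi_u$ by $(1-\pi_u)\prod_{e\ni u}(1-\pi_e)=1-\eta$.
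> 2. Mark the edges and vertices independently with these probabilities. A mark *touches* the one or two vertices that it contains.
> 3. Let $F$ contain each edge of $C_g$ whose ends are untouched, and each marked edge whose ends are touched by no other mark.
> 4. If $F$ has a cycle, return any circuit. Otherwise $F$ is a union of paths, with isolated vertices counted as paths. Orient the paths at random and join them in a uniformly random cyclic order.
>
> **Return** the resulting circuit $\mathbf a_g$.

The vertex marks give every vertex the same probability $\eta$ of being touched. As a result, the mean of $F$ is an exact multiple of $x(g)+s'_g$.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $q$ be a sufficiently large prime, let $r=q-m$, and let $t$ be an integer such that*
$$q^{1/5}\le t\le\frac{\sqrt q}{(\log q)^3},\qquad t\le r\le q^{5/8}t^{-1/4}.\tag{4}$$
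*Apply Algorithm 2 independently to the rows from Algorithm 1. With probability at least $1/2$, the resulting design of $\binom{q-t-1}{2}$ runs is $\varepsilon$-balanced, where*
$$\varepsilon=C\,(t/\sqrt q)^{1/4}\sqrt{\log q}.$$

Taking $t=r$ gives a saturated design with $\varepsilon=o(1)$ whenever some prime exceeds $m$ by between $2m^{1/5}$ and $\sqrt m/(\log m)^4$. Cramér's conjecture on prime gaps would imply this for every large $m$. Theorem 1 does not rely on any conjecture.

## 4 Results

This section treats arbitrary run sizes and then gives two obstructions to balance.

### 4.1 Relative Efficiency at Every Run Size

Rios and Xu (2024) searched numerically for designs that maximize $|X^TX+\kappa I|$ for a given $n$. Theorem 4 determines this maximum on the usual efficiency scale, with no exceptional set among large $m$.

**Theorem 4.** *For each $\gamma\in(0,1)$ there is an $m_0$ such that the following holds for all $m\ge m_0$ and $n\ge1$. Put $k=\min(n,d)$. Every $n$-run design satisfies*
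$$|X^TX+\kappa I|\le\kappa^{p-k}(\kappa+nm/k)^k\qquad\text{for all }\kappa>0.\tag{5}$$
*There is a single $n$-run design that attains at least $(1-\gamma)^k$ times this bound for all $\kappa>0$.*

For $n\ge d$, the bound (5) also holds with $nM_f$ in place of $X^TX$. The best Bayesian $D$-efficiency relative to the full design therefore tends to one, uniformly in $n\ge d$ and in $\kappa$.

Random sampling does not achieve this. For $d$ independent uniform circuits, the Cauchy–Binet formula gives $\mathbb E\det_{\mathcal S}(X^TX)=d!\det_{\mathcal S}M_f$. By Markov's inequality, their $D$-efficiency is at most $1/e+o(1)$ with probability tending to one.

### 4.2 Limits on Balance

A *biplane* with block size $m$ is a symmetric $2$-$(\binom m2+1,m,2)$ design.

**Theorem 5.** *Let $m\ge5$.*

*(a) If a saturated design has $M(D)=M_f$, then a biplane with block size $m$ exists. No such design exists if $m\equiv2,3\pmod4$ and $m-2$ is not a square.*

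*(b) If a design with $n=\alpha d$ runs is $\varepsilon$-balanced, then $\varepsilon\ge\operatorname{dist}(2\alpha,\mathbb Z)/(3\alpha)$.*

Part (a) applies the classical description of biplanes by Hussain chains (Hussain, 1945; Cameron, 1973) and the determinant condition of Chowla and Ryser (1950). It identifies the six-run design for $m=5$ in Rios and Xu (2024) with the biplane on eleven points. It also shows that the error term in Theorem 1(b) cannot be removed.

Part (b) shows that balance is not monotone in the budget. For almost all $m$, the error can tend to zero at $n=d$, and hence at every multiple of $d$. At $n=5d/4$, it is at least $2/15$.

## 5 Conclusion

Under the additive edge-cost model, reducing a route experiment to essentially its minimum size has an asymptotically negligible cost in precision per run. This holds in every estimable direction, so the experimenter need not choose among the standard criteria. The results are asymptotic. The exponents have not been optimized, and no advantage over local search is claimed for small $m$.

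Several questions remain. Exact saturation with $\varepsilon\to0$ is proved for almost all $m$, but not for every large $m$. The construction needs a prime within less than $\sqrt m$ of $m$, which known bounds on prime gaps do not guarantee. Theorem 5 also leaves open whether asymptotic balance is possible at $n\approx3d/2$. Directed costs and interactions between edges are natural next models to consider.

## A Appendix - Proofs

In Lemmas 6–8, condition (4) holds, $q$ is large, and all implied constants are absolute. Condition (4) gives
$$q^{-0.15}\le\eta=o(1),\qquad r\le\theta q,\qquad \eta r^2=O(q),\qquad r^4\le q^{2.3}.\tag{6}$$
We also view $w\in W$ as a symmetric matrix with zero diagonal and zero row sums, extended by zero to $\mathbb F_q^2$ when needed. The norm $\|w\|$ is always taken over unordered edges, so $\sum_{u,v}w_{uv}^2=2\|w\|^2$.

**Lemma 6.** *For all $w\in W$,*
$$\|Zw\|^2=(1+O(\theta))\,q\|w\|^2,\qquad |\mathbf 1^TZw|=O(\theta q^{3/2})\|w\|.$$

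*Proof.* For a symmetric function $f$ on $\mathbb F_q^2$, let $Lf(g)=\sum_uf(u,g(u))$. Write $Lf(a,b)$ for its value at $u\mapsto au+b$. Then $Lf(g)=Lf(g^{-1})$ and $Lw(g)=x(g)^Tw$. Let $f_{u+}$ and $f_{++}$ denote the row sums and total sum of $f$.

The number of $g\in G$ with $g(u)=v$ and $g(u')=v'$ is
$$q\,1[u=u',v=v']-1[u=u']-1[v=v']+1.\tag{7}$$
Also, the graphs of the maps of a given slope partition $\mathbb F_q^2$. Hence
$$\sum_bLf(a,b)=f_{++},\qquad
\sum_{g\in G}Lf(g)Lf'(g)=q\sum_{u,v}ff'-2\sum_uf_{u+}f'_{u+}+f_{++}f'_{++}.\tag{8}$$

Give functions on $G$ the inner product $[A,A']=\frac12\sum_gA(g)A'(g)$. Scale $w$ so that $q\|w\|^2=1$. By (8), $[Lw,Lw]=1$, and $Lw$ sums to zero over each slope.

If the map $\rho$ is assigned to a pair or loop $\{u,v\}$, set $f(u,v)=f(v,u)=Lw(\rho)$. If it is assigned to a slope $a$, set $\psi(a)=\psi(a^{-1})=Lw(\rho)$. Set all other values of $f$ and $\psi$ to zero, and define
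$$\Phi(a,b)=q^{-1/2}\big(Lf(a,b)+\psi(a)\big).$$
Then $s_g^Tw=\Phi(g)$ whenever $g$ has slope in $\mathcal K$. Since $f$ and $w$ have disjoint supports, (8) gives $[\Phi,Lw]=0$.

Let $A$ equal $Lw$ on the discarded maps and their inverses, and zero elsewhere. The only discarded maps equal to their inverses have slope $-1$, and these are exactly the maps assigned to loops. Therefore
$$[A,A]=\tfrac12\sum_{u,v}f(u,v)^2+\tfrac12\sum_a\psi(a)^2\le1.\tag{9}$$

We claim that
$$\sum_uf_{u+}^2=O(t),\qquad f_{++}=O(t),\qquad \sum_a\psi(a)=O(t).\tag{10}$$
A row $u\notin H$ of $f$ has at most $t+1$ nonzero entries. For $h\in H$, the zero sum over slope $a_h$ gives
$$\sum_{v\notin H}f(h,v)=-\sum_{h'\in H}Lw(a_h,h'),$$
and row $h$ has only $t$ further entries. Cauchy–Schwarz now gives the first estimate.

The diagonal of $f$ sums to zero, by the zero sum over slope $-1$. The last display then expresses $f_{++}$ as a sum of $O(t^2)$ terms with bounded sum of squares. This gives the second estimate.

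Finally, $Lw$ vanishes at the identity, so it sums to zero over the translations with $1\le b\le(q-1)/2$. The sum over the discarded translations is thus minus the sum over the $O(t^2)$ retained ones. At most $t^2$ other maps are assigned to slopes, and Cauchy–Schwarz gives the third estimate.

By (8), (9) and (10),
$$[\Phi,\Phi]=\frac1{2q}\Big(\sum_gLf(g)^2+2f_{++}\sum_a\psi(a)+q\sum_a\psi(a)^2\Big)=[A,A]+O(\theta^2).$$

Let $\Phi_1$ equal $\Phi$ on the $2t+2$ slopes outside $\mathcal K\cup\mathcal K^{-1}$, and zero elsewhere. On these slopes $\psi=0$. The function $Lf$ vanishes at the identity, and the graph of any other map meets the support of $f$ in at most $2t+1$ points. Thus $\sum_bLf(a,b)^2\le(2t+1)\sum f^2$ for each $a$, and so $[\Phi_1,\Phi_1]=O(\theta^2)$.

Since $A$ is supported on these same slopes,
$$[Lw-A,\Phi]=-[A,\Phi_1]=O(\theta).$$
The function $Lw-A+\Phi-\Phi_1$ equals $z_g^Tw$ at $g$ and $g^{-1}$ for each retained $g$, and it vanishes elsewhere. Hence
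$$\|Zw\|^2=(1-[A,A])+[\Phi,\Phi]+O(\theta)=1+O(\theta).$$

The retained translations contribute $O(t)$ to $\mathbf 1^TZw$. The other rows contribute
$$q^{-1/2}\Big(|\mathcal K|f_{++}+q\sum_{a\in\mathcal K}\psi(a)\Big)=O(t\sqrt q)=O(\theta q).$$
Undoing the scaling of $w$ completes the proof. $\square$

From now on, $g$ ranges over the $n\le q^2$ retained maps. Call two distinct vertices *near* for $g$ if their distance in $C_g$ is at most two. Let $U_g$ be the set of vertices of degree less than two in $C_g$.

**Lemma 7.**

*(a) The graph $C_g$ has no cycle shorter than $q^{0.19}$. A given pair of vertices is an edge of $C_g$ for at most $q$ maps, and is near for at most $4q$ maps.*

*(b) Each $U_g$ has at most $2r+1$ elements. A given vertex lies in at most $(2r+1)q$ of these sets, and two given distinct vertices lie together in at most $(2r+1)^2$.*

*(c) For every edge $e$, $\sum_gs_g(e)=O(\theta q)$. For every $g$, $\sum_{e\in C_g}s_g(e)\le\theta$.*

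*(d) The total weight of $s'_g$ at $u$ is $2|\Lambda_g|q^{-1/2}-\zeta_u$, where $\|\zeta\|^2=O(\theta^2r)$.*

*Proof.* (a) The integer $q-1$ has $q^{o(1)}$ divisors, so fewer than $t$ slopes have order below $q^{0.19}$. None of them lies in $\mathcal K$. Every nontrivial orbit of a map with slope $a\ne1$ has length equal to the order of $a$, and a nontrivial translation has one orbit of length $q$.

An edge $uv$ of $C_g$ requires $g$ or $g^{-1}$ to send $u$ to $v$, and $q-1$ elements of $G$ do this. For a fixed slope $a\neq-1$ and $j\in\{\pm1,\pm2\}$, the equation $g^j(u)=v$ determines $b$.

(b) A vertex $u$ lies in $U_g$ exactly when the graph of $g$ contains $(u,u)$, or contains $(u,h)$ or $(h,u)$ for some $h\notin V$. This gives $|U_g|\le2r+1$. For distinct $u\in V$, these sets of $2r+1$ points are disjoint. A point lies on at most $q$ graphs, and two distinct points lie on at most one.

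(c) Each discarded map appears at most $2q$ times in the lists. The discarded maps have at most $t+2$ slopes, so $\sum_\rho x_e(\rho)\le2(t+2)$. This gives the first bound. For the second, a discarded $\rho$ agrees with each of $g$ and $g^{-1}$ at no more than one point. Thus $x(\rho)$ has weight at most two on $C_g$.

(d) For a discarded $\rho$, the degrees of $x(\rho)$ are at most two, and their total shortfall from two is at most $2r+2$. Removing its weight on $C_g$ adds at most four to this shortfall. Hence $0\le\zeta_u\le\theta$ and $\sum_u\zeta_u=O(\theta r)$. $\square$

For each $g$, let $\mathcal E_g$ be the event that $F$ has no cycle, at least $\eta m/4$ vertices are marked, and there are at most $4\eta m$ marks in total. Define the rounding error
$$\Delta_g=\big(x(\mathbf a_g)-(1-\eta)^2z_g\big)\,1[\mathcal E_g].$$

**Lemma 8.** *With probability $1-o(1)$, all the events $\mathcal E_g$ hold. Moreover, $\|\Delta_g\|^2=O(\eta q)$ always, and*
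$$\sum_g\mathbb E(\Delta_g^Tw)^2=O(\eta q)\|w\|^2\qquad\text{for all }w\in W.$$

*Proof.* We identify $F$ with its indicator vector, omit the index $g$ where possible, and take $\|w\|=1$. The letter $c$ denotes a possible mark, either a vertex or an edge.

*Step 1: the marks.* Since $\pi_e\le s'_g(e)$, every vertex $u$ satisfies
$$\sum_{e\ni u}\pi_e\le\theta,\qquad \eta/2\le\eta-\theta\le\pi_u\le\eta,\qquad \sum_{c\ni u}\pi_c\le-\log(1-\eta)\le2\eta.\tag{11}$$
A cycle of length $j$ is untouched with probability at most $(1-\eta)^{j/2}$, because each mark touches at most two vertices. By Lemma 7(a), (6) and the scalar Chernoff bounds, $\mathcal E_g$ fails with probability $O(q\exp(-q^{0.04}/2))$. A union bound proves the first claim.

Each mark removes at most four edges of $C_g$. On $\mathcal E_g$, the vectors $x(\mathbf a_g)$ and $x(g)$ therefore differ in $O(r+\eta m)=O(\eta q)$ coordinates. Also, $\|x(g)-(1-\eta)^2z_g\|^2=O(\eta^2q)$. This proves the second claim.

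An edge of $C_g$ lies in $F$ with probability $(1-\eta)^2$. Any other edge $e$ lies in $F$ with probability $\pi_e(1-\eta)^2/(1-\pi_e)^2$. Thus
$$\mathbb EF=(1-\eta)^2(x(g)+s'_g).\tag{12}$$
Let $\Pi$ indicate the edges added in Step 4 of Algorithm 2. On $\mathcal E_g$,
$$\Delta_g=(F-\mathbb EF)-(1-\eta)^2(s_g-s'_g)+\Pi.\tag{13}$$
We bound the three terms separately. By Lemma 7(a,c), the middle term satisfies
$$\sum_g\big((s_g-s'_g)^Tw\big)^2\le\theta^2\sum_g\sum_{e\in C_g}w_e^2\le\theta^2q.$$

*Step 2: the fluctuation of $F$.* For a function $Q$ of the random set $\omega$ of marks, the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) gives
$$\operatorname{Var}Q\le\mathbb E\sum_{c\notin\omega}\pi_c\big(Q(\omega\cup\{c\})-Q(\omega)\big)^2.\tag{14}$$
Adding a mark $c$ deletes the at most four edges of $F$ that meet $c$, and may add $c$ itself. Hence (11) and (14) give
$$\operatorname{Var}(F^Tw)\le5\sum_e\pi_ew_e^2+20\eta\sum_e\Pr(e\in F)\,w_e^2.$$
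By (12) and Lemma 7(a,c), the sum of these variances over $g$ is $O(\eta q)$.

*Step 3: the joining edges.* Condition on marks for which $\mathcal E_g$ holds. Marked vertices are isolated in $F$, so $F$ has $P\ge\eta m/4$ paths. Give each path two labelled ends. Vertex $u$ then carries $\delta_u=2-\deg_F(u)$ ends. Put
$$B=\sum_{uv\in E}\delta_u\delta_vw_{uv},\qquad S=\sum_{uv\in E}\delta_u\delta_vw_{uv}^2.$$

Call a pair of ends of different paths a *link*, and give it the $w$-weight of the corresponding edge. There are $2^{P-1}(P-1)!$ equally likely ways to match the ends into one cycle. A link is therefore used with probability $1/(2P-2)$. Two distinct links are both used with probability either $0$ or $1/((2P-2)(2P-4))$. The value is nonzero whenever they involve four different paths.

A link shares a path with at most $8P$ links. Expanding the square and applying $2|ab|\le a^2+b^2$ to these pairs gives
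$$\mathbb E[(\Pi^Tw)^2\mid\omega]=O(B_0^2/P^2+S/P),$$
where $B_0$ is the total weight of all links. The difference $B-B_0$ is the sum, over paths, of the weight between the two ends. Its square is at most $PS$. Thus
$$\mathbb E[(\Pi^Tw)^2\mid\omega]=O\Big(\frac{B^2}{\eta^2q^2}+\frac{S}{\eta q}\Big).$$
The quantities $\delta$, $B$ and $S$ are defined for every set of marks. It remains to prove, without conditioning, that
$$\sum_g\mathbb ES=O(\eta^2q^2),\qquad \sum_g\mathbb EB^2=O(\eta^3q^3).\tag{15}$$

*Step 4: the bound on $S$.* Fix $u\neq v$. By Lemma 7(a,b), there are only $O(rq)=O(\eta^2q^2)$ maps for which $u$ and $v$ are near or one of them lies in $U_g$. For any other map, their closed neighbourhoods in $C_g$ are disjoint, and $\delta_u\delta_v>0$ requires a touched vertex in each. Two distinct vertices are both touched with probability at most $\theta+\eta^2=2\eta^2$. Hence $\sum_g\mathbb E\delta_u\delta_v=O(\eta^2q^2)$, which gives the first part of (15).

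*Step 5: the bound on $B$.* Let $\nu_u=2-\deg_{C_g}(u)$. By (12) and Lemma 7(d), $\mathbb E\delta$ is a constant vector plus
$$\xi=(1-\eta)^2(\nu+\zeta),\qquad\text{where }\|\nu\|^2=O(r),\quad\|\zeta\|^2=O(\theta^2r).$$
Let $\Gamma$ be the covariance matrix of $\delta$. Since $B=\frac12\delta^Tw\delta$ and $w\mathbf 1=0$,
$$2\,\mathbb EB=\xi^Tw\xi+\operatorname{tr}(w\Gamma).\tag{16}$$

Adding a mark changes at most six coordinates of $\delta$, each by at most two. It changes $\delta_u$ only if it touches $u$ or a neighbour of $u$ in $F$. For fixed $\omega$ and $u$, such marks have total probability at most $6\eta$, and those that are edges have total probability at most $3\theta$.

Applying (14) to linear functions of $\delta$ gives $\|\Gamma\|_{\rm op}=O(\eta)$. The squared change in $B$ is at most a constant times the sum of $(w\delta)_u^2+\sum_vw_{uv}^2$ over the changed coordinates $u$. A second application of (14) gives
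$$\operatorname{Var}B=O(\eta)\big(\mathbb E\|w\delta\|^2+1\big)=O(\eta)\big(\|w\xi\|^2+\operatorname{tr}(w\Gamma w)+1\big)=O(\eta r).\tag{17}$$

For the first term of (16), we have $|\xi^Tw\xi|\le|\nu^Tw\nu|+O(\theta r)$. By Cauchy–Schwarz and Lemma 7(b),
$$\sum_g(\nu^Tw\nu)^2=O(r^2)\sum_g\sum_{u,v\in U_g}w_{uv}^2=O(r^4).\tag{18}$$

For the second term, let $\delta'$ be the value of $\delta$ obtained by ignoring all edge marks, and let $\Gamma'$ be its covariance matrix. Edge marks do not affect $\delta'$. If no marked edge touches the closed neighbourhood of $u$ in $C_g$, then $\delta_u=\delta'_u$, both before and after any vertex mark is added. A vertex mark can therefore change $\delta_u-\delta'_u$ only on an event of probability at most $3\theta$.

Treating edge marks and vertex marks separately in (14), we obtain
$$\operatorname{Var}\big(b^T(\delta-\delta')\big)=O(\theta+\eta\theta)=O(\theta)$$
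for every unit vector $b$. Together with $\|\Gamma\|_{\rm op}=O(\eta)$, this gives $\|\Gamma-\Gamma'\|_{\rm op}=O(\sqrt{\eta\theta})$. Hence
$$\big(\operatorname{tr}(w(\Gamma-\Gamma'))\big)^2\le2m\|\Gamma-\Gamma'\|_{\rm op}^2=O(\eta^3q).\tag{19}$$

If distinct $u$ and $v$ are not near, then $\delta'_u$ and $\delta'_v$ are independent. Each map has at most $2m$ near pairs, the entries of $\Gamma'$ are bounded, and $w$ has zero diagonal. By Lemma 7(a),
$$\sum_g\big(\operatorname{tr}(w\Gamma')\big)^2=O(q)\sum_g\sum_{uv\text{ near}}w_{uv}^2=O(q^2).\tag{20}$$

Combining (16)–(20) gives
$$\sum_g\mathbb EB^2=O\big(\eta rq^2+\theta^2r^2q^2+r^4+\eta^3q^3+q^2\big).$$
By (6), each term is $O(\eta^3q^3)$. This proves (15) and the lemma. $\square$

**Proof of Theorem 3.** We use the matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1). For independent positive semidefinite matrices $A_i$ of order at most $p$, with $\|A_i\|_{\rm op}\le b$, it states that
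$$\mathbb E\Big\|\sum A_i\Big\|_{\rm op}\le(e-1)\Big\|\sum\mathbb EA_i\Big\|_{\rm op}+b\log p.$$
Apply this to the compressions of $\Delta_g\Delta_g^T$ to $W$, and put $\varepsilon_0=\sqrt{\eta\log q}$. By Lemma 8 and Markov's inequality, with probability at least $1/2$, all the events $\mathcal E_g$ hold and
$$\|Xw-(1-\eta)^2Zw\|=O(\varepsilon_0)\sqrt q\,\|w\|\qquad\text{for all }w\in W.$$
Lemma 6 then gives
$$\|Xw\|^2=(1+O(\varepsilon_0))\,q\|w\|^2,\qquad |\mathbf 1^TXw|=O(\varepsilon_0)\sqrt{nq}\,\|w\|.$$
Also, $q/n=(1+O(r/q))\cdot2/(m-1)$. Substituting in (3) shows that
$$|\beta^T(M(D)-M_f)\beta|=O(\varepsilon_0)\,\beta^TM_f\beta\qquad\text{for all }\beta\in\mathcal S.$$
Both matrices vanish on $\mathcal S^\perp$, and $\varepsilon_0=O((t/\sqrt q)^{1/4}\sqrt{\log q})$. $\square$

**Proof of Theorem 1.** (a) Baker et al. (2001) proved that $[N-N^{0.525},N]$ contains a prime for all large $N$. There is therefore a prime $q$ with $m^{0.525}\le q-m\le3m^{0.525}$. With $t=\lceil q^{1/5}\rceil$, condition (4) holds. The run size is at most $d+4m^{1.525}$, and $\varepsilon=O(m^{-0.075}\sqrt{\log m})$ is at most $m^{-1/14}$ for large $m$.

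(b) Let $p_j$ be the $j$th prime. Theorem 1.2 of Järviniemi (2022) implies that the gaps $p_{j+1}-p_j\ge N^{0.45}$ with $p_j\in[N,2N]$ have total length $O(N^{0.64})$. The map $m\mapsto m+\lceil2m^{1/5}\rceil$ is injective. Summing over dyadic ranges shows that, for all but $O(N^{0.64})$ values $m\le N$, its image lies in an interval $[p_j,p_{j+1})$ of length less than $p_j^{0.45}$.

For large such $m$, take $q=p_{j+1}$ and $t=r=q-m$. Then $2m^{1/5}\le t\le2m^{0.45}$, so (4) holds. The run size is $d$, and $\varepsilon=O(m^{-1/80}\sqrt{\log m})$ is at most $m^{-1/100}$ for large $m$.

To prove distinctness, note that $x(\mathbf a)^TM_f^+x(\mathbf a)$ is constant by symmetry, where $M_f^+$ is the pseudoinverse. Its average over circuits is the rank of $M_f$, so
$$x(\mathbf a)^TM_f^+x(\mathbf a)=d.\tag{21}$$
A repeated circuit would give $(2/n)x(\mathbf a)x(\mathbf a)^T\preceq(1+\varepsilon)M_f$, and hence $2d/n\le1+\varepsilon$. This is false for large $m$.

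Both algorithms take polynomial time, with the marking probabilities computed to polynomial precision. Their output can be checked by an eigenvalue computation, and they can be rerun if it fails. $\square$

**Proof of Corollary 2.** Averaging $M(D')$ over all relabellings gives $M_f$. Concavity and invariance then give $\phi(M_f)\ge\phi(M(D'))$, as in Peng et al. (2019) and Rios and Xu (2024). Monotonicity, concavity and $\phi(0)\ge0$ give
$$\phi(M(D))\ge\phi((1-\varepsilon)M_f)\ge(1-\varepsilon)\phi(M_f).$$
This proves (a). Balance places $X^TX+R$ between $(1-\varepsilon)(nM_f+R)$ and $(1+\varepsilon)(nM_f+R)$, and inversion gives (b). Inverting $X^TX\succeq(1-\varepsilon)nM_f$ on $\mathcal S$ and using (21) gives (c). $\square$

**Proof of Theorem 4.** The matrix $X^TX$ has rank at most $k$ and trace $nm$. The inequality of arithmetic and geometric means gives (5).

Let $\mu(D)$ be the geometric mean of the $k$ largest eigenvalues $\lambda_i$ of $X^TX$. Since $\prod_{i\le k}(\kappa+\lambda_i)^{1/k}\ge\kappa+\mu(D)$, it suffices to show that
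$$\max_D\mu(D)\ge(1-o(1))\,nm/k$$
along every sequence of pairs $(m,n)$ with $m\to\infty$. Passing to a subsequence, assume that $n/d\to\alpha\in[0,\infty]$.

Let $X_0$ be the model matrix from Theorem 1(a). It has $n_0=(1+o(1))d$ rows, and all eigenvalues of $X_0^TX_0$ on $\mathcal S$ are at least $(1-o(1))m$.

*Case 1: $\alpha\le1$ or $\alpha=\infty$.* For $n\le d$, we use the standard volume-sampling average (see Avron and Boutsidis, 2013). The principal $n\times n$ minors of $X_0X_0^T$ sum to at least $\binom dn((1-o(1))m)^n$. Some $n$ rows therefore have
$$\mu(D)\ge(1-o(1))\,m\prod_{i=0}^{n-1}\Big(\frac{d-i}{n_0-i}\Big)^{1/n}\ge(1-o(1))\,m\binom{n_0}{d}^{-1/d}=(1-o(1))\,m.$$
The second inequality holds because the ratios in the product are nonincreasing in $i$. For $n>d$, take $\lfloor n/d\rfloor$ copies of the resulting $d$-run design and add arbitrary runs. This suffices when $\alpha=1$ or $\alpha=\infty$.

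*Case 2: $1<\alpha<\infty$.* Fix a prime $\ell$ large enough that $\alpha'=\alpha(1-3/\ell)>1$. Let $K$ be the largest even integer with $K\ell\le m$. Split all but fewer than $2\ell$ zones into $K$ clusters, each a copy of $\mathbb F_\ell$. By Walecki's classical construction, the complete graph on the clusters decomposes into $K/2$ Hamiltonian paths. Orient each of these paths.

By the prime number theorem in progressions, there is a prime $q\equiv1\pmod\ell$ with $q\ell=(\alpha'+o(1))m$. In particular, $q>K$. Let $\chi$ be a homomorphism from $\mathbb F_q^*$ onto the additive group of $\mathbb F_\ell$.

Form one run for each path and each $(a,b,c)\in\mathbb F_\ell^*\times\mathbb F_\ell\times\mathbb F_q$. For each $1\le j<K$ with $j\ne c$, join every $u$ in the $j$th cluster of the path to $au+b+\chi(c-j)$ in the next cluster. The result is a union of at most $4\ell$ paths covering $V$. Join them arbitrarily into a circuit. This gives a model matrix $X_1$ with at most $(\alpha'+o(1))d$ rows.

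For a weighting $w$ supported between clusters, let $w_j$ be its $\ell\times\ell$ block on the $j$th edge of a given path. Let $W_1\subset W$ consist of those $w$ for which every block has zero row and column sums, and $\sum_jw_j=0$ along every path. Then
$$\dim W_1=\tfrac K2(K-2)(\ell-1)^2=\big((1-1/\ell)^2+o(1)\big)d.$$

Fix $w\in W_1$ and a path, and put $f_j(a,b)=\sum_uw_j(u,au+b)$. Then $\sum_bf_j(a,b)=0$ and $\sum_jf_j=0$. Formula (7) over $\mathbb F_\ell$ gives $\sum_{a,b}f_j^2=\ell\|w_j\|_F^2$.

For $i\ne j$, the ratio $(c-i)/(c-j)$ takes each value other than $0$ and $1$ once as $c$ ranges over $\mathbb F_q\setminus\{i,j\}$. As in the Paley construction of conference matrices, it follows that
$$\sum_{c\ne i,j}\sum_bf_i\big(a,b+\chi(c-i)\big)f_j\big(a,b+\chi(c-j)\big)=-\sum_bf_i(a,b)f_j(a,b).$$
Before the joining edges are added, the squared $w$-costs of the runs on this path therefore sum to
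$$q\sum_{j,a,b}f_j^2-\sum_{a,b}\Big(\sum_jf_j\Big)^2=q\ell\sum_j\|w_j\|_F^2 .$$
Summing over the paths gives $q\ell\|w\|^2$.

The matrix of joining edges has squared Frobenius norm $O(d)$, since $\ell$ and $\alpha$ are fixed. Only $o(d)$ of its singular values can exceed $m^{1/4}$. Put $j_0=\lceil2d/\ell\rceil$. By the min-max principle, $X_1^TX_1$ has at least $d-j_0$ eigenvalues that are at least $(\alpha'-o(1))m$.

Let $U\subset\mathcal S$ be spanned by eigenvectors for the $j_0$ smallest eigenvalues of $X_1^TX_1$ on $\mathcal S$. Project the rows of $X_0$ onto $U$. By Cauchy–Binet, some $j_0$ of these projections have Gram determinant at least
$$(m/2)^{j_0}\binom{n_0}{j_0}^{-1}\ge\Big(\frac{m}{3\ell}\Big)^{j_0}.$$
Add the corresponding runs to $X_1$. The total is at most $n$ for large $m$, since $\alpha-\alpha'>2/\ell$. Fill any remaining places arbitrarily.

The resulting information matrix dominates the sum of the outer products of $d$ vectors: these $j_0$ rows, and the top $d-j_0$ unit eigenvectors of $X_1^TX_1$ scaled by the square roots of their eigenvalues. With respect to $U$ and its orthogonal complement in $\mathcal S$, these vectors form a block triangular matrix. Hence
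$$\mu(D)\ge(1-o(1))\,(\alpha')^{1-2/\ell}(3\ell)^{-2/\ell}\,m .$$
The coefficient of $m$ tends to $\alpha$ as $\ell\to\infty$, which completes the proof. $\square$

**Proof of Theorem 5.** (a) The zero-one matrix
$$\widetilde X=\begin{pmatrix}X&\mathbf 0\\T&\mathbf 1\end{pmatrix}$$
is square of order $d+m=p+1$, and each row has $m$ ones. If $X^TX=dM_f$, then (2) gives $\widetilde X^T\widetilde X=(m-2)I+2J$. Thus $\widetilde X$ is the incidence matrix of a biplane. Taking determinants gives $(\det\widetilde X)^2=m^2(m-2)^p$. When $m\equiv2,3\pmod 4$, the exponent $p$ is odd, so $m-2$ must be a square.

(b) Put $A=X^TX-nM_f$ and $B=\varepsilon nM_f$. Both $B-A$ and $B+A$ are positive semidefinite, so their product has nonnegative trace. The nonzero eigenvalues of $dM_f$ are $m-2$, with multiplicity $d-1$, and $m(m-2)$. Hence
$$\|A\|_F^2\le\|B\|_F^2=\varepsilon^2\alpha^2(m-2)^2(d-1+m^2)=3p\,\varepsilon^2\alpha^2(m-2)^2 .$$
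For each of the $p\binom{m-2}{2}$ ordered pairs of disjoint edges, the entry of $A$ is an integer minus $2\alpha$. Therefore
$$\varepsilon^2\alpha^2\ge\frac{m-3}{6(m-2)}\operatorname{dist}(2\alpha,\mathbb Z)^2\ge\frac19\operatorname{dist}(2\alpha,\mathbb Z)^2 .\qquad\square$$
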